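\documentclass{article}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\plim}{Q_{\mathrm{lim}}}
\newcommand{\bag}{\mathcal{B}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sequential Monte-Carlo testing by guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Monte-Carlo tests usually record only whether each resampled statistic exceeds the observed one. We ask what is lost by hiding the values themselves. The answer is the ability to use an untrusted guess of the null distribution, such as a normal approximation. We construct a level-$\alpha$ test that is valid for every guess and has zero resampling risk on both sides of $\alpha$ when the guessed critical value is correct. No test based on comparisons can do this. More generally, any proxy p-value can be turned into an anytime-valid p-value that, if the proxy was valid, equals the proxy after finitely many resamples. The null probability of still waiting after $t$ resamples is exactly the mean of a one-sided Kolmogorov--Smirnov statistic, which is optimal for all $t$ at once. Finally, we find the sharp cost of average resampling risk $\eps\to0$. A valid test with a correct guess needs $(0.2036\ldots+o(1))\,\alpha(1-\alpha)/\eps$ resamples on average, and comparison-based tests need more than $6.7$ times as many. The optimal constant can be approached by tests that keep the optimal order when the guess is arbitrarily wrong.
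\end{abstract}

\tableofcontents

\section{Introduction}

Suppose a statistic $Y_0$ has been computed from a dataset, and resampled statistics $Y_1,Y_2,\dots$ can be generated one at a time, for instance by permuting labels. Given the data, the resamples are i.i.d.\ from a law $F$ that we can sample but not evaluate. We want to test
\[
H_0: Y_0,Y_1,\dots\text{ are exchangeable}
\]
at level $\alpha\in(0,1)$. By de Finetti's theorem, $H_0$ consists of the mixtures of the laws $\PP_F$ under which $Y_0$ is one more independent draw from $F$. With unlimited computation we would reject if and only if the limiting p-value $\plim:=\PP_F(Y_1\ge Y_0\mid Y_0)$ is at most $\alpha$. The probability, given the data, that a Monte-Carlo test decides differently is its \emph{resampling risk} \cite{fay}.

Fischer and Ramdas \cite{FR} test $H_0$ by betting on the loss indicators $I_t:=\one\{Y_t\ge Y_0\}$. For each $c<\alpha$ they obtain a valid test with zero resampling risk on $\{\plim<c\}$. They also show that betting recovers every test based on the number of losses $L_t:=I_1+\dots+I_t$. Their gambler is deliberately not shown the values $Y_t$. This looks harmless, because $H_0$ is invariant under increasing transformations. We ask:
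\begin{quote}
\emph{What does a sequential Monte-Carlo test lose by not looking at the values of the statistics?}
\end{quote}
The values have a meaning once we can guess $F$. Usually we can, and we resample because we do not want validity to depend on the guess. Accordingly, the procedures proposed here are valid under all of $H_0$, however bad the guess is.

\begin{remark}
Ties are broken by independent uniform labels attached to the $Y_t$, as in \cite{FR}. Under every $\PP_F$, the variable $\plim$ is then uniform, and the $I_t$ are i.i.d.\ $\mathrm{Ber}(q)$ given $\plim=q$.
\end{remark}

\begin{example}[Treatment vs.\ control]\label{ex:trial}
Let $Y_t$ be the difference in group means, divided by its permutation standard deviation. For large trials $F$ is close to $N(0,1)$ under mild conditions \cite{hoeffding}. This suggests the critical value $y^*=\Phi^{-1}(1-\alpha)$ and the proxy p-value $1-\Phi(Y_0)$. Neither has a finite-sample guarantee.
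\end{example}

\subsection{The approach at a high level}

Fix a guessed critical value $y^*$, and write
\[
A:=(y^*,\infty),\qquad p:=F(A),\qquad J_t:=\one\{Y_t\in A\},\qquad K_t:=J_1+\dots+J_t .
\]
Note that $\{Y_0\in A\}=\{\plim\le p\}$ almost surely under $\PP_F$. We call $F$ \emph{matched} if $p=\alpha$.

Our simplest test compares the resamples with $y^*$ instead of $Y_0$. If $Y_0\notin A$, it accepts without resampling. If $Y_0\in A$, it rejects as soon as
\begin{equation}\label{eq:simple}
\frac{1+K_t}{t+1}\le\alpha .
\end{equation}
This amounts to sampling until significance, with no correction for repeated looks. Nevertheless the test has level $\alpha$, because \eqref{eq:simple} ever occurs with probability at most $\alpha/p$, while $Y_0\in A$ has null probability $p$. If $F$ is matched, then $K_t-\alpha t$ is a centered random walk, so \eqref{eq:simple} occurs almost surely. The test then reproduces the limiting test exactly.

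The rest of the paper extends this observation to e-values and to all levels at once, and determines what it costs.

\subsection{Related work}

The sequential methods of Besag and Clifford \cite{BC}, Gandy \cite{gandy} and Fischer and Ramdas \cite{FR} use only the loss indicators. So do the later methods of Fischer, Barry and Ramdas \cite{FBR} and of Stoepker and Castro \cite{SC}, who also survey the area. Gandy bounds the resampling risk uniformly by a positive constant. The strongest zero-risk guarantee we know for a valid test is the one of \cite{FR} quoted above. Our lower bounds apply to all these methods.

Koning and van Meer \cite{KvM} show that a test with one fixed horizon can be matched at that horizon by an anytime-valid test. The procedures of Sections~\ref{sec:queue} and~\ref{sec:fill} attain the fixed-horizon optimum of their problem at every horizon simultaneously.

The closest work on untrusted guesses is by Xu et al.\ \cite{xu}; see also \cite{kuang}. Their assumption-free active p-value reports a proxy $U$ with probability $\gamma U$, for a chosen $\gamma<1$. Otherwise it queries a valid p-value and divides it by $1-\gamma$. A small proxy is thus rarely reported, even when it is valid. Our procedure begins with the same kind of coin toss, but goes on to report a valid proxy with probability one. The standard Monte-Carlo repair of a proxy e-value divides it by its average over the observed and resampled data \cite{WR,DER}, which adds Monte-Carlo noise even to a valid proxy. The general aim of gaining from good predictions while tolerating bad ones also appears in distribution testing \cite{AIRS}.

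Our tools are classical. Theorem~\ref{thm:queue}(a) combines Lindley's recursion \cite{lindley} with Kac's formula for the mean maximum of a random walk, and we adapt the short argument given in \cite{kac}. It is related to ballot theorems \cite{takacs} and extra-head schemes \cite{HP}. Lemma~\ref{lem:fill} is an instance of the greedy algorithm for polymatroids \cite{edmonds}. Section~\ref{sec:cost} uses Wald's sequential probability ratio test and information inequality \cite{wald}, the sequential Cram\'er--Rao inequality \cite{wolfowitz}, and a boundary of a shape familiar from Bayes sequential testing \cite{lai}.

\subsection{Outline and contributions}

Section~\ref{sec:indicator} shows that the gap $c<\alpha$ cannot be closed with loss indicators. Section~\ref{sec:queue} closes it at matched laws, by an e-process that certifies an arbitrary proxy e-value. Section~\ref{sec:fill} certifies an arbitrary proxy p-value with an optimal waiting time (Theorem~\ref{thm:fill}). Section~\ref{sec:cost} gives the sharp trade-off between resampling risk and the expected number of resamples, and separates it from what indicators allow (Theorem~\ref{thm:cost}).

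\section{The limits of the loss indicators}\label{sec:indicator}

A \emph{test} consists of a stopping time $\tau\in\{0,1,\dots,\infty\}$ and a decision $\phi\in\{0,1\}$ that is known at time $\tau$, with $\phi=0$ if $\tau=\infty$. At time $t$ it may use $Y_0,\dots,Y_t$ and independent randomness. It is \emph{valid} if $\PP_F(\phi=1)\le\alpha$ for every $F$. Its average resampling risk and its cost are
\[
R_F:=\PP_F\big(\phi\ne\one\{\plim\le\alpha\}\big),\qquad N_F:=\EE_F[\tau].
\]

An \emph{indicator test} uses only $I_1,I_2,\dots$ and independent randomness. The joint law of $(\tau,\phi,\plim)$ is then the same under every $\PP_F$. Tests that use all ranks are no more general: given $\plim$ and the indicators, the order of the resamples is uniformly random within the wins and within the losses, so it can be simulated.

For a matched $F$ and $r\in(0,1)$, let
\[
F_r:=r\,F(\cdot\mid A)+(1-r)\,F(\cdot\mid A^c).
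\]

\begin{proposition}\label{prop:rigid}
Let $F$ be matched, and let a valid test satisfy $\PP_F(\phi=0,\plim\le\alpha)=0$. Then
\[
\PP_{F_r}(\phi=0,\plim\le\alpha)\ge\alpha-r\qquad\text{for all }r\in(0,\alpha).
\]
In particular, no valid indicator test has zero resampling risk on all of $\{\plim<\alpha\}$.
\end{proposition}

\begin{proof}
Under $\PP_F$ the test rejects almost surely on $\{Y_0\in A\}$, which exhausts its level. So each event $\{\phi=1,\tau=t,Y_0\notin A\}$ is $\PP_F$-null. It involves finitely many coordinates and $F_r\ll F$, so it is also $\PP_{F_r}$-null. Hence $\PP_{F_r}(\phi=1)\le r$, which gives the inequality. For an indicator test, the probability on its left side would equal the one under $\PP_F$, which is zero.
\end{proof}

Thus no valid test reproduces the limiting test under every $F$. It is necessary to commit to a guess, and we show next that this is also sufficient.

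\section{The queueing strategy}\label{sec:queue}

Let $\bag_t$ be the $\sigma$-field generated by the multiset $\{Y_0,\dots,Y_t\}$. We call an e-value or p-value \emph{valid at horizon $t$} if it uses only $Y_0,\dots,Y_t$ and independent randomness, and is valid whenever these $t+1$ variables are exchangeable. The permutation p-value and the methods of \cite{FR} have this property, which also covers sampling without replacement. It is equivalent to validity conditional on $\bag_t$, because a uniformly random arrangement of a fixed multiset is exchangeable.

\subsection{Closed-form wealth}

Let $e:\mathbb R\to[0,\infty)$ be any measurable function and put $Z_t:=e(Y_t)$. We regard $Z_0$ as a proxy e-value, without assuming $\int e\,dF\le1$. The \emph{queueing strategy} has wealth
\begin{equation}\label{eq:wealth}
W_t:=\min\Big\{Z_0,\ 1+\max_{0\le s\le t}\sum_{i=1}^s(1-Z_i)\Big\}.
\end{equation}
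One can picture a claim of size $Z_i$ arriving in round $i$, and one dollar per round being paid to the most recent open claims. Then $W_t$ is the amount paid to claim $0$ by round $t$. Write $\bar Z_t:=(Z_0+\dots+Z_t)/(t+1)$.

\begin{theorem}\label{thm:queue}
The wealth $W_t$ is nondecreasing in $t$ and has the following properties.
\begin{itemize}
\item[(a)] If $Y_0,\dots,Y_t$ are exchangeable, then $\EE[W_t\mid\bag_t]=\min\{1,\bar Z_t\}$. Hence $\EE_{H_0}[\sup_tW_t]\le1$, and $W_\tau$ is an e-value at every random time $\tau$.
\item[(b)] In the same setting, every e-value $W'\le Z_0$ that is valid at horizon $t$ satisfies $\EE[W'\mid\bag_t]\le\EE[W_t\mid\bag_t]$.
\item[(c)] Let the resamples be i.i.d.\ from $F$, where $\int e\,dF\le1$ and $F(e=1)<1$. For every value of $Y_0$, almost surely $W_t=Z_0$ for all large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\xi_i=1-Z_i$ and $M(j,k)=\max\{0,\xi_j,\xi_j+\xi_{j+1},\dots,\xi_j+\dots+\xi_k\}$, with $M(j,j-1)=0$. Then $M(0,t)=(1+M(1,t)-Z_0)^+$, and therefore
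\[
W_t=1+M(1,t)-M(0,t).
\]
Condition on $\bag_t$, which fixes $\bar Z_t$ and makes all variables bounded. If $\bar Z_t\ge1$, the full sum $\xi_0+\dots+\xi_t$ is nonpositive, so $M(0,t)=M(0,t-1)$. This has the same conditional law as $M(1,t)$, so $W_t$ has conditional mean $1$. If $\bar Z_t<1$, then $M(0,t)>0$. Hence $W_t=Z_0$, whose conditional mean is $\bar Z_t$. Monotone convergence completes (a).

For (b), the conditional mean of $W'$ is at most $1$ by validity, and at most $\bar Z_t$ because $W'\le Z_0$. For (c), a random walk whose steps have nonnegative mean and are not identically zero is almost surely unbounded above.
\end{proof}

The stopping rule may thus depend on the raw data, whereas the betting e-values of \cite{FR} require stopping times of the indicators.

\subsection{Zero resampling risk}

Take $e=\one_A/\alpha$. Draw an independent $V\sim U(0,1)$ and reject once $\alpha W_t\ge V$, as in the randomized Markov inequality \cite{RM}. By \eqref{eq:wealth}, this rejects if $Y_0\in A$ and
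\[
\rho:=\inf\Big\{t\ge0:\frac{V+K_t}{t+1}\le\alpha\Big\}
\]
is finite. The test is summarized in Algorithm~\ref{alg:queue}.

\begin{algorithm}
\caption{The queueing test}\label{alg:queue}
\textbf{Input:} Level $\alpha$, guess $y^*$, statistics $Y_0,Y_1,\dots$
\begin{algorithmic}[1]
\If{$Y_0\le y^*$} \Return accept \EndIf
\State Draw $V\sim U(0,1)$, and set $t=0$ and $K=0$
\While{$V+K>\alpha(t+1)$} \Comment{may be abandoned at any time, by accepting}
\State $t=t+1$ and $K=K+\one\{Y_t>y^*\}$
\EndWhile
\State \Return reject
\end{algorithmic}
\end{algorithm}

\begin{corol}\label{cor:test}
The queueing test satisfies $\PP_F(\phi=1)=\min\{\alpha,p\}$ and $R_F\le2|p-\alpha|$ for every $F$. If $F$ is matched, its resampling risk is zero for every $Y_0$ with $\plim\neq\alpha$, and
\[
\PP_F(\rho>t)=\frac1\alpha\,\EE\Big[\Big(\frac{\mathrm{Bin}(t+1,\alpha)}{t+1}-\alpha\Big)^{+}\Big]\sim\sqrt{\frac{1-\alpha}{2\pi\alpha t}} .
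\]
\end{corol}

\begin{proof}
Let $\bar J_t=(J_0+\dots+J_t)/(t+1)$. Since $\rho$ is independent of $Y_0$, Theorem~\ref{thm:queue}(a) gives
\[
p\,\PP_F(\rho\le t)=\EE_F[\alpha W_t]=\EE_F[\min\{\alpha,\bar J_t\}].
\]
For $p=\alpha$ this is the stated formula, and the central limit theorem gives its asymptotics. Letting $t\to\infty$ gives the size. It also shows that each $Y_0\in A$ is rejected with probability $\min\{1,\alpha/p\}$. Thus $R_F=\alpha-p$ for $p\le\alpha$. For $p>\alpha$ we get $R_F=\alpha(1-\alpha/p)+(p-\alpha)\alpha/p\le2(p-\alpha)$.
\end{proof}

By Proposition~\ref{prop:rigid}, the value $R_F=\alpha-p$ for a conservative guess cannot be improved in general. Replacing $V$ by $1$ gives the test \eqref{eq:simple}. It rejects later, so it is valid, and it keeps zero risk at matched laws by Theorem~\ref{thm:queue}(c). For $t+1\le1/\alpha$ the formula reads $\PP_F(\rho>t)=(1-\alpha)^{t+1}$. At $\alpha=0.05$ the median of $\rho$ is therefore $13$, although its mean is infinite.

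\section{The filling strategy}\label{sec:fill}

Now let $\hat q:\mathbb R\to[0,1]$ be any measurable function and put $U_t:=\hat q(Y_t)$. We would like to report the proxy p-value $U_0$ itself. Running a queueing test at every level does not give a p-value, because these tests are not nested. We need a stopping time $\rho$ such that
\begin{equation}\label{eq:pprocess}
Q_t:=\begin{cases}U_0,&t\ge\rho,\\ 1,&t<\rho\end{cases}
\end{equation}
is valid at all levels at once.

\subsection{Feasible weights}

For a finite nonempty index set $S$, define the one-sided Kolmogorov--Smirnov statistic
\[
D(S):=\max_{u\in[0,1]}\Big(\frac{\#\{i\in S:U_i\le u\}}{|S|}-u\Big)\ge0 .
\]
Write $S_t=\{0,\dots,t\}$ and $D_t=D(S_t)$. We call $w\in[0,1]^S$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
\sum_{i\in S:\,U_i\le u}w_i\le|S|\,u\qquad\text{for all }u\in[0,1].
\end{equation}
It suffices to check this at the values $u=U_j$. The weight $w_i$ will be the probability of having stopped, had index $i$ been the observed one.

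To \emph{fill} a feasible vector, visit the distinct values among the $U_i$ in increasing order. For the indices with the current value, replace $w_i$ by $w_i+\theta(1-w_i)$, using the largest $\theta\in[0,1]$ that keeps the vector feasible. The total weight after filling does not depend on the starting vector.

\begin{lemma}\label{lem:fill}
After filling any feasible vector, $\sum_{i\in S}(1-w_i)=|S|\,D(S)$.
\end{lemma}

\begin{proof}
By \eqref{eq:feasible}, $\sum_i(1-w_i)\ge\#\{i:U_i\le u\}-|S|u$ for every $u$, which proves ``$\ge$''. If all weights equal $1$, we are done. Otherwise let $v$ be the largest value $U_i$ with $w_i<1$. When $v$ was visited we had $\theta<1$, so \eqref{eq:feasible} was tight at some $u\ge v$, and it stays tight. All indices with $U_i>u$ have weight $1$. Hence $\sum_i(1-w_i)=\#\{i:U_i\le u\}-|S|u\le|S|D(S)$.
\end{proof}

We define weights $w^S$ by recursion on $|S|$. If $|S|=1$, let $\bar w^S=0$. If $|S|=n\ge2$, let
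\[
\bar w^S_i:=\frac1{n-1}\sum_{j\in S\setminus\{i\}}w_i^{S\setminus\{j\}} .
\]
Summing \eqref{eq:feasible} over the $n$ sets $S\setminus\{j\}$ and dividing by $n-1$ shows that $\bar w^S$ is feasible. Let $w^S$ be the result of filling $\bar w^S$. The construction does not use the labels of the indices, so $w_i^S$ is a fixed function of $U_i$ and the multiset of the other values.

The \emph{filling strategy}, if it has not stopped before time $t$, continues past time $t$ with probability
\begin{equation}\label{eq:hazard}
\frac{1-w_0^{S_t}}{1-\bar w_0^{S_t}}\qquad(0/0:=0),
\end{equation}
using a fresh coin. Otherwise it sets $\rho=t$.

\subsection{An optimal waiting time}

\begin{theorem}\label{thm:fill}
The filling strategy has the following properties.
\begin{itemize}
\item[(a)] The process \eqref{eq:pprocess} is an anytime-valid p-value: $\PP_{H_0}(\inf_tQ_t\le u)\le u$ for all $u\in[0,1]$. Each $Q_t$ is valid at horizon $t$.
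\item[(b)] If $Y_0,\dots,Y_t$ are exchangeable, then $\PP(\rho>t\mid\bag_t)=D_t$.
\item[(c)] In the same setting, every p-value $Q'$ that is valid at horizon $t$ satisfies $\PP(Q'>U_0\mid\bag_t)\ge D_t$.
\item[(d)] For every $F$,
\[
\PP_F(\rho=\infty)=\Delta(F):=\sup_{u\in[0,1]}\big(F(\hat q\le u)-u\big).
\]
In particular, if the proxy is valid under $F$, then $Q_t=U_0$ after finitely many resamples, almost surely. This also holds under every alternative in which $Y_0$ has a density with respect to $F$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix the values $U_0,\dots,U_t$. The probability, over the coins, of $\{\rho>t\}$ is the product of the factors \eqref{eq:hazard} at times $0,\dots,t$. We claim that its average over all orderings of $U_1,\dots,U_t$ is $1-w_0^{S_t}$.

For $t=0$ this is the definition. Let $t\ge1$. Among the orderings in which index $j$ comes last, the product of the first $t$ factors averages to $1-w_0^{S_t\setminus\{j\}}$, by induction. Averaging over $j\in\{1,\dots,t\}$ gives $1-\bar w_0^{S_t}$. The last factor is the same for all orderings, and multiplying by it proves the claim.

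Given $\bag_t$, each element of the multiset is equally likely to be in position $0$, and the others are in uniformly random order. Hence
\begin{equation}\label{eq:joint}
\PP(\rho\le t,\ U_0\le u\mid\bag_t)=\frac1{t+1}\sum_{i\in S_t:\,U_i\le u}w_i^{S_t}.
\end{equation}
The right side is at most $u$ by feasibility. For $u<1$ the event on the left is $\{Q_t\le u\}$, which increases to $\{\inf_tQ_t\le u\}$. This proves (a). Taking $u=1$ in \eqref{eq:joint} and applying Lemma~\ref{lem:fill} proves (b).

For (c), every $u$ satisfies
\[
\PP(Q'>U_0\mid\bag_t)\ge\PP(U_0\le u\mid\bag_t)-\PP(Q'\le u\mid\bag_t)\ge\frac{\#\{i\in S_t:U_i\le u\}}{t+1}-u .
\]
For (d), the Glivenko--Cantelli theorem gives $D_t\to\Delta(F)$ almost surely under $\PP_F$, and we let $t\to\infty$ in (b). The alternatives in question are absolutely continuous with respect to $\PP_F$.
\end{proof}

Parts (b) and (c) say that knowing $t$ in advance would not help. The argument for (c), applied without conditioning, shows that every p-value that is valid under $\PP_F$ exceeds $U_0$ with probability at least $\Delta(F)$. So (d) could not be improved even if $F$ were known.

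\subsection{A fast version}

The recursion above runs over all subsets of $S_t$. If we only stop when the sample size doubles, a cheaper rule suffices. Consider the dyadic blocks $\{j2^k,\dots,(j+1)2^k-1\}$. On singletons, fill the zero vector. On a larger block $S$, concatenate the weights of its two halves, which gives a feasible vector, and fill it. Call the result $\tilde w^S$. Draw one $V\sim U(0,1)$, and let $\rho$ be the first $t=2^k-1$ with $V\le\tilde w_0^{S_t}$.

\begin{proposition}
This rule satisfies Theorem~\ref{thm:fill}(a) and (d), and it satisfies (b) at all times $t=2^k-1$. Running it up to time $t$ takes $O(t\log t)$ operations besides the resampling.
\end{proposition}

\begin{proof}
Let $t=2^k-1$. Filling only increases weights, so $\{\rho\le t\}=\{V\le\tilde w_0^{S_t}\}$. Swapping the two halves of a dyadic block permutes the weights accordingly, and these swaps generate a group that is transitive on $S_t$. Given $\bag_t$, all the pairs $(U_i,\tilde w_i^{S_t})$ therefore have the same law. This yields \eqref{eq:joint} with $\tilde w$ in place of $w$, and the conclusions follow as before.

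The sorted values of a block are obtained by merging those of its halves. When a value $v$ is visited, the available weight is the smallest initial slack in \eqref{eq:feasible} over $u\ge v$, minus the weight added so far. Each block thus takes linear time.
\end{proof}

\subsection{Exact tests from asymptotic ones}

A guess is seldom exactly right, but it is often asymptotically right. Consider a sequence of testing problems indexed by the data size $n$. The resampling law $F_n$ may be random, and under the null the statistics are i.i.d.\ from $F_n$ given $F_n$. In Example~\ref{ex:trial}, the permutation central limit theorem gives $\Delta(F_n)\to0$ in probability.

\begin{corol}\label{cor:asymptotic}
Suppose $\Delta(F_n)\to0$ in probability under the null. Run the filling strategy with any cap $T_n\to\infty$ on the number of resamples. The resulting p-value is valid for every $n$, and it equals the proxy with probability tending to one. The number of resamples drawn is bounded in probability. The last two statements also hold under contiguous alternatives.
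\end{corol}

\begin{proof}
The empirical distribution function of $t+1$ i.i.d.\ variables is at uniform distance more than $s$ from the true one with probability at most $2e^{-2(t+1)s^2}$ \cite{massart}. Integrating over $s$ and using Theorem~\ref{thm:fill}(b) gives
\[
\PP(\rho>t)\le\EE[\Delta(F_n)]+\sqrt{\pi/(2t+2)} .
\]
Hence $\PP(\rho>t_n)\to0$ for every sequence $t_n\to\infty$, which proves the claims under the null. The resampling mechanism is the same under both hypotheses, so contiguity transfers this convergence.
\end{proof}

Indicator tests with $R_F\to0$ cannot use a number of resamples that is bounded in probability. Indeed, if $\PP_F(\tau>T)\le\alpha/4$ and $R_F\le\alpha/4$, then the test rejects by time $T$ with probability at least $\alpha/2$. Given $I_1,\dots,I_T$, the variable $\plim$ is $\mathrm{Beta}(L_T+1,T-L_T+1)$, so it exceeds $\alpha$ with probability at least $(1-\alpha)^{T+1}$. Thus $R_F\ge\frac\alpha2(1-\alpha)^{T+1}$.

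\section{The sharp cost of a small resampling risk}\label{sec:cost}

At matched laws, the queueing test has zero risk but infinite expected cost. We now determine the best trade-off between the two. Put $\sigma^2:=\alpha(1-\alpha)$ and
\[
\kappa:=\max_{z>1}\frac{2(z-1-\log z)}{z^2}=0.2036\ldots
\]
The maximum is attained at the unique root $x>1$ of $x-1=2\log x$, namely $x=3.512\ldots$

\begin{theorem}\label{thm:cost}
Fix $\alpha$ and $y^*$, and let $\eps\to0$. The $o(1)$ terms below do not depend on the test or on $F$.
\begin{itemize}
\item[(a)] Every valid test with $R_F\le\eps$ at a matched $F$ has $N_F\ge(\kappa-o(1))\,\sigma^2/\eps$.
\item[(b)] For every $\zeta>0$ there is a constant $C_\zeta$ such that, for all small $\eps$, some valid test satisfies
\begin{align*}
R_F&\le\eps, & N_F&\le(\kappa+\zeta)\,\sigma^2/\eps &&\text{for every matched }F,\\
R_F&\le C_\zeta\,\eps, & N_F&\le C_\zeta/\eps &&\text{for every }F.
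\end{align*}
\item[(c)] Every indicator test with $R_F\le\eps$, valid or not, has $N_F\ge(24-16\sqrt2-o(1))\,\sigma^2/\eps$.
\end{itemize}
\end{theorem}

Here $24-16\sqrt2=1.372\ldots>6.7\,\kappa$. Every continuous $F$ is matched for some $y^*$, and the test in (a) may be designed for that $F$. So guessing all of $F$ is worth no more, to first order, than guessing its critical value. Part (a) also shows that zero risk at a matched law forces infinite expected cost.

\subsection{The lower bounds}

Write $\kl(u,v)$ for the Kullback--Leibler divergence from $\mathrm{Ber}(u)$ to $\mathrm{Ber}(v)$. Wald's information inequality \cite{wald} says the following. If a sequential test on i.i.d.\ observations accepts with probability $u$ under $F$ and $v$ under $G$, then its expected length under $F$ is at least $\kl(u,v)/\mathrm{KL}(F\|G)$.

\begin{proof}[Proof of Theorem~\ref{thm:cost}(a)]
Let $G=F_{\alpha+x\eps}$. Given $Y_0\in A$, the law of $Y_0$ is the same under $\PP_F$ and $\PP_G$, so we may treat $Y_0$ as external randomness. The risk bound under $F$ and validity under $G$ give
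\[
\PP_F(\phi=0\mid Y_0\in A)\le\frac\eps\alpha,\qquad
\PP_G(\phi=0\mid Y_0\in A)\ge\frac{x\eps}{\alpha+x\eps}.
\]
For small $\eps$ the second bound exceeds the first. Since $\mathrm{KL}(F\|G)=\kl(\alpha,\alpha+x\eps)$, we obtain
\[
N_F\ge\alpha\,\EE_F[\tau\mid Y_0\in A]
\ge\frac{\alpha\,\kl\big(\frac\eps\alpha,\frac{x\eps}{\alpha+x\eps}\big)}{\kl(\alpha,\alpha+x\eps)}
\sim\frac{\eps\,(x-1-\log x)}{x^2\eps^2/(2\sigma^2)}=\frac{\kappa\sigma^2}{\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(c)]
We may assume $N_F<\infty$. Truncating the test at time $T$ does not increase $N_F$, and it changes $R_F$ by at most $\PP_F(\tau>T)\to0$. So it suffices to prove $R_FN_F\ge(24-16\sqrt2-o(1))\sigma^2$ for bounded $\tau$ with $R_F\le2\eps$.

Let $\beta(q)$ and $n(q)$ be the rejection probability and the expected length given $\plim=q$. Then $\beta$ is a polynomial. Differentiating the likelihood and using Wald's identities gives
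\[
q(1-q)\beta'(q)=\EE_q\big[(\phi-\beta(q))(L_\tau-q\tau)\big],\qquad
\EE_q\big[(L_\tau-q\tau)^2\big]=q(1-q)\,n(q).
\]
By Cauchy--Schwarz, $q(1-q)\beta'(q)^2\le\beta(q)(1-\beta(q))\,n(q)$. We also have $R_F\ge\int_0^1\min\{\beta,1-\beta\}\,dq$ and $N_F=\int_0^1n\,dq$. A second application of Cauchy--Schwarz gives
\[
\sqrt{R_FN_F}\ge\int_0^1\sqrt{\min\{\beta,1-\beta\}\,n}\,dq
\ge\int_0^1\frac{\sqrt{q(1-q)}\,|\beta'(q)|}{\sqrt{\max\{\beta(q),1-\beta(q)\}}}\,dq .
\]
As $R_F\le2\eps$, there is $q_1\in[\alpha-\sqrt\eps,\alpha]$ with $\beta(q_1)\ge1-2\sqrt\eps$, and $q_2\in[\alpha,\alpha+\sqrt\eps]$ with $\beta(q_2)\le2\sqrt\eps$. The integral over $[q_1,q_2]$ is therefore at least
\[
(\sigma-o(1))\int_{2\sqrt\eps}^{1-2\sqrt\eps}\frac{du}{\sqrt{\max\{u,1-u\}}}=(4-2\sqrt2-o(1))\,\sigma .
\]
Squaring completes the proof.
\end{proof}

\subsection{The screening strategy}

To prove (b), we first check cheaply whether $Y_0$ lies close to the guess. If it does, we use the guess. If it does not, we fall back on the following indicator test, which spends most of its resamples on borderline cases. When the guess is right, the check diverts almost all of those cases away from it.

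\begin{lemma}\label{lem:fallback}
For every $a\in(0,1)$ and integer $\ell\ge1$, there is an indicator test whose rejection probability $\beta(q)$ and expected length $n(q)$, given $\plim=q$, satisfy
\[
\int_0^1\big|\beta(q)-\one\{q\le a\}\big|\,dq\le2^{1-\ell},\qquad
\int_0^1|q-a|^s\,n(q)\,dq\le C\,2^{(1-s)\ell}\quad\big(s\in\{0,\tfrac12\}\big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $r_j=2^{-j}\sqrt{\ell-j}$. Stop at time $4^j$ for the first $j\in\{0,\dots,\ell\}$ with $|L_{4^j}/4^j-a|\ge r_j$, and reject if $L_{4^j}/4^j\le a$. By Hoeffding's inequality, the probability of stopping at stage $j$ with a decision other than $\one\{q\le a\}$ is at most
\[
\exp\big(-2\cdot4^j(|q-a|+r_j)^2\big)\le e^{-2(\ell-j)}\exp\big(-2\cdot4^j(q-a)^2\big).
\]
Integrating over $q$ and summing over $j$ gives at most $2^{-\ell}\sqrt{\pi/2}/(1-2e^{-2})<2^{1-\ell}$.

For $j<\ell$, the probability of continuing past stage $j$ is at most $\exp(-2\cdot4^j((|q-a|-r_j)^+)^2)$. Since $r_j\ge2^{-j}$, its integral against $|q-a|^s$ is $O(r_j^{1+s})$. So the second integral is at most a constant times
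\[
1+\sum_{j<\ell}4^jr_j^{1+s}=1+\sum_{j<\ell}2^{(1-s)j}(\ell-j)^{(1+s)/2}=O(2^{(1-s)\ell}).\qedhere
\]
\end{proof}

For a small parameter $\eta>0$, set
\[
m=\lceil\eta/\eps\rceil,\qquad a=\alpha-\sqrt\eta\,\eps,\qquad b=\eta(x-1),
\]
and let $\ell$ be the smallest integer with $2^{1-\ell}\le\sqrt\eta\,\eps/2$. The \emph{screening strategy} is Algorithm~\ref{alg:screen}.

\begin{algorithm}
\caption{The screening strategy}\label{alg:screen}
\textbf{Input:} Level $\alpha$, guess $y^*$, parameters $\eps$ and $\eta$, statistics $Y_0,Y_1,\dots$
\begin{algorithmic}[1]
\State Draw $m$ resamples
\If{$I_t\ne J_t$ for some $t\le m$}
\State Run the test of Lemma~\ref{lem:fallback} on fresh resamples and \Return its decision
\ElsIf{$Y_0\le y^*$}
\State \Return accept
\Else
\State Sample until $\Lambda_t=\frac{x\eps}{\sigma^2}\sum_{i=1}^t\big(J_{m+i}-a-\frac{x\eps}2\big)$ leaves $(-b,\log x)$
\State \Return reject if it leaves at the bottom, and accept otherwise
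\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(b)]
Constants in $O(\cdot)$ depend only on $\alpha$. Terms $o(1)$ refer to $\eps\to0$ with $\eta$ fixed.

\emph{Step 1: the walk.} Let $g(p)$ be the probability that $\Lambda$ leaves at the bottom, and let $\nu(p)$ be its mean exit time. For $p=a+d\eps$ with fixed $d\ge0$, put $\lambda=2d/x-1$. The steps of $\Lambda$ are $O(\eps)$, with mean $(\lambda/2)\,x^2\eps^2/\sigma^2$ and variance $(1+o(1))\,x^2\eps^2/\sigma^2$. By Donsker's theorem, the time-rescaled walk converges to a Brownian motion with unit variance and drift $\lambda/2$. Hence
\begin{equation}\label{eq:oc}
g(a+d\eps)\to g_\eta(d):=\frac{1-x^{-\lambda}}{e^{\lambda b}-x^{-\lambda}},
\end{equation}
with the value at $\lambda=0$ defined by continuity. Set $g=0$ beyond $p=1$. By coupling, the left side of \eqref{eq:oc} is nonincreasing in $d$. The limit is continuous and vanishes at infinity, so the convergence is uniform in $d\ge0$.

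Let $h(\lambda)=(x-1)\lambda/(1-x^{-\lambda})$. Uniformly in $\lambda\in[-1,3]$,
\begin{equation}\label{eq:expand}
g_\eta(d)=1-\eta\,h(\lambda)+O(\eta^2).
\end{equation}
The function $h$ is convex, because $z/(1-e^{-z})=z/2+(z/2)\coth(z/2)$ is. Moreover $h(-1)=1$, $h(1)=x$ and $h'(1)=x-x\log x/(x-1)=x/2$. The tangent at $1$ gives $h(\lambda)\ge x(1+\lambda)/2=d$. For $\lambda\ge3$ we use instead $g_\eta(d)\le e^{-\lambda b}$ and $\lambda(x-1)\ge d$, which holds because $x>3$. Together,
\begin{equation}\label{eq:envelope}
g_\eta(d)\le e^{-\eta d}+O(\eta^2)\qquad\text{uniformly in }d\ge0 .
\end{equation}

We also have $\nu(p)=O(\eps^{-2})$ uniformly in $p\in[0,1]$. Indeed, each step has absolute value at least $c_0\eps$ for some $c_0=c_0(\alpha)>0$. If the drift is nonnegative, then $(\Lambda_t+b)^2-c_0^2\eps^2t$ is a submartingale up to the exit time. Otherwise $(\log x-\Lambda_t)^2-c_0^2\eps^2t$ is. The stopped walk is bounded, so optional stopping gives the claim.

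\emph{Step 2: validity.} Fix any $F$. Given $Y_0$ with $\plim=q$, the events $\{I_t=1\}$ and $\{J_t=1\}$ are nested and have probabilities $q$ and $p$. So the fallback test is avoided with probability
\[
\omega(q):=(1-|q-p|)^m .
\]
By Lemma~\ref{lem:fallback},
\begin{align*}
\PP_F(\phi=1)&=\int_0^1(1-\omega)\beta\,dq+g(p)\int_0^p\omega\,dq\\
&\le\frac{\sqrt\eta\,\eps}2+a+\Big[g(p)\int_0^p\omega\,dq-\int_0^a\omega\,dq\Big].
\end{align*}
It suffices to bound the bracket by $\sqrt\eta\,\eps/2$. For $p\le a$ it is nonpositive. For $p=a+d\eps>a$, it is at most
\[
\frac{g(p)-(1-d\eps)^{m+1}+(1-a)^{m+1}}{m+1}.
\]
Here $(1-a)^{m+1}\to0$, and $((1-d\eps)^+)^{m+1}\to e^{-\eta d}$ uniformly in $d\ge0$. By \eqref{eq:oc} and \eqref{eq:envelope}, the numerator is at most $O(\eta^2)+o(1)$, uniformly in $F$. The bracket is thus at most $(O(\eta)+o(1))\,\eps$. So the test is valid if $\eta$ is small enough and then $\eps$ is small enough.

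\emph{Step 3: arbitrary $F$.} The fallback branch contributes at most $2^{1-\ell}+(\alpha-a)\le2\sqrt\eta\,\eps$ to $R_F$. The other branches have total probability $\int_0^1\omega\,dq\le2/(m+1)\le2\eps/\eta$. Hence $R_F=O(\eps/\eta)$. For the cost,
\begin{equation}\label{eq:costsplit}
N_F\le m+\int_0^1(1-\omega)\,n\,dq+\frac{\nu(p)}{m+1}.
\end{equation}
Since $2^\ell\le8/(\sqrt\eta\,\eps)$, Lemma~\ref{lem:fallback} and Step 1 give $N_F=O(1/(\eta\eps))$.

\emph{Step 4: matched $F$.} Now $p=\alpha$, so $d=\sqrt\eta$ and $\lambda=-1+O(\sqrt\eta)$. By \eqref{eq:oc} and \eqref{eq:expand},
\[
1-g(\alpha)=\eta\,(1+O(\sqrt\eta))+o(1).
\]
Outside the fallback branch, an error occurs only if $\Lambda$ leaves at the top. Therefore
\[
R_F\le2\sqrt\eta\,\eps+\frac{1-g(\alpha)}{m+1}\le(1+O(\sqrt\eta)+o(1))\,\eps .
\]

We bound the three terms of \eqref{eq:costsplit} in turn. The first is $O(\eta/\eps)$. For the second,
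\[
1-\omega(q)\le\min\{1,m|q-\alpha|\}\le\sqrt m\,\big(|q-a|^{1/2}+(\alpha-a)^{1/2}\big),
\]
so by Lemma~\ref{lem:fallback} it is at most $C\sqrt m\,\big(2^{\ell/2}+(\sqrt\eta\,\eps)^{1/2}\,2^\ell\big)=O(\eta^{1/4}/\eps)$. For the third, the overshoot of $\Lambda$ is $O(\eps)$, so Wald's identity gives
\[
\frac{\lambda x^2\eps^2}{2\sigma^2}\,\nu(\alpha)=-b\,g(\alpha)+(1-g(\alpha))\log x+O(\eps)
=-\eta\,\big(x-1-\log x+O(\sqrt\eta)\big)+o(1).
\]
Hence $\nu(\alpha)/(m+1)\le(\kappa+O(\sqrt\eta)+o(1))\,\sigma^2/\eps$, and
\[
N_F\le(\kappa+O(\eta^{1/4})+o(1))\,\sigma^2/\eps .
\]

Finally, run the test with $\eps/(1+C'\sqrt\eta)$ in place of $\eps$, where $C'=C'(\alpha)$ is large enough that $R_F\le\eps$ at matched laws. Choosing $\eta$ small in terms of $\zeta$ proves (b).
\end{proof}

\section{Discussion}

Hiding the values of the statistics has a real cost in sequential Monte-Carlo testing. With the values and a correct guess, a valid test can reproduce the limiting test exactly, and a valid proxy p-value can be reported unchanged. With an asymptotically correct guess, the same holds with probability tending to one, using a number of resamples that is bounded in probability. When cost is measured in expectation, the order $1/\eps$ stays the same, but the constant drops by a factor of more than $6.7$. Table~\ref{tab:summary} compares the three strategies.

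\begin{table}[h]
\centering
\begin{tabular}{|l|p{5.4cm}|p{5.2cm}|}
\hline
& \textbf{Strengths} & \textbf{Weaknesses}\\ \hline
\textbf{Queueing} & Closed form; zero risk at matched laws; e-value at every random time & Infinite expected cost at matched laws; risk grows with $|p-\alpha|$\\ \hline
\textbf{Filling} & All levels at once; optimal waiting time at every horizon & Reports nothing until it stops; never stops with probability $\Delta(F)$\\ \hline
\textbf{Screening} & Nearly optimal constant at matched laws; optimal order at all continuous laws & One fixed level; guarantees are proved only for small $\eps$\\ \hline
\end{tabular}
\caption{The three strategies compared.}\label{tab:summary}
\end{table}

Two questions remain open. We have not found the sharp constant for indicator tests, so the true saving may be well above $6.7$. Also, Theorem~\ref{thm:cost} concerns the resampling risk and the cost averaged under the null. It does not give the corresponding trade-off for power, where errors on the two sides of $\alpha$ partly cancel.

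\end{document}
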